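# A constraint qualification for strong stationarity and exact subgradient calculus in optimal control of stochastic obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with elliptic obstacle problems with random data that are driven by one deterministic distributed control. The dimension is at least two, and the diffusion matrices are symmetric and Lipschitz continuous. We introduce a constraint qualification which requires that scenarios that are biactive at the same point can be told apart by their anisotropy. It holds at every control if, for instance, there are finitely many scenarios whose diffusion matrices are nowhere proportional. Under this condition, the Clarke subdifferential commutes with the expectation without Clarke regularity of the reduced costs. Moreover, local minimizers are strongly stationary if there are no control constraints and the cost is a regular function of the state in $L^2$. For coefficients that are constant in space, we find necessary and sufficient conditions for each of the two properties to hold for all data. The proofs rest on oscillating controls that raise the obstacle by a separately prescribed amount in each scenario.

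**Mathematics Subject Classification (2020).** Primary 49K20, 49J40, 49J52; Secondary 49K45, 90C15, 90C33.

**Keywords.** Optimal control, stochastic obstacle problem, strong stationarity, Clarke subdifferential, constraint qualification, homogenization.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. We study the obstacle problems

$$\text{Find } y\in K_{\psi_\xi},\quad \langle L_\xi y-b_\xi-u,\,v-y\rangle\ge0\quad\text{for all } v\in K_{\psi_\xi}, \tag{VI$_\xi$}$$

where $L_\xi=-\operatorname{div}(a_\xi\nabla\,\cdot\,)$ and $K_{\psi_\xi}=\{v\in H_0^1(\Omega):v\ge\psi_\xi\}$. The matrix field $a_\xi$, the load $b_\xi$ and the obstacle $\psi_\xi$ depend on a scenario $\xi$ from a probability space $(\Xi,P)$. The control $u$ does not. The precise hypotheses are given in Assumption 2.1. We write $S_\xi(u)$ for the solution, set $\mathbf S(u)=(S_\xi(u))_{\xi\in\Xi}$, and consider

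$$\min_{u\in U_{\rm ad}}\ \mathcal J(\mathbf S(u))+\tfrac\alpha2\|u\|_U^2 \tag{P}$$

with $\alpha>0$ and a closed convex subset $U_{\rm ad}$ of $U=L^2(\Omega)$. The fact that all scenarios share one control causes two difficulties.

The first concerns subgradients. Let $\mathcal J(\mathbf y)=\mathbb E[J_\xi(y_\xi)]$, $p_\xi=J_\xi\circ S_\xi$ and $p=\mathbb E[p_\xi]$, and let $\iota:U\to H^{-1}(\Omega)$ be the embedding. Clarke's calculus [8] gives

$$\partial_C(p\circ\iota)(u)\subset\iota^*\partial_Cp(\iota u)\subset\iota^*\,\mathbb E[\partial_Cp_\xi(\iota u)], \tag{1.1}$$

where the last expectation is the set of integrals of integrable selections. Equality is guaranteed if the $p_\xi$ are Clarke regular, which cannot be expected when strict complementarity fails. Hertlein, Rauls, M. Ulbrich and S. Ulbrich [13] therefore base their bundle method on the largest set in (1.1). Its target is a weak stationary point in the sense of [24], that is,

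$$0\in\iota^*\,\mathbb E[\partial_Cp_\xi(\iota u)]+\alpha u+N_{U_{\rm ad}}(u). \tag{1.2}$$

Under further assumptions, they also identify one element of the smallest set. They do not determine when the sets coincide. The same gap is a recurring issue for sample average approximations, see [21, 24].

The second difficulty concerns optimality conditions. For a single scenario and $U_{\rm ad}=U$, local minimizers are strongly stationary by the work of Mignot and Puel [16, 17]. Their argument uses that the controls are dense in the space of right-hand sides. Later results rely on similar "ample" controls, see [14, 22]. In (P), the controls lie in the closed subspace of those right-hand sides that do not depend on $\xi$, so the argument breaks down already for two scenarios. Systems of weak type were derived in [3], and C-stationarity was recently established in [2]. For finite dimensional problems we refer to [23]. No counterpart of the theorem of Mignot and Puel seems to be known for (P).

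We show that both difficulties disappear under a constraint qualification (CQ), stated in Definition 2.4. It only involves scenarios that are biactive at a common point. It holds at every control, for all loads and obstacles, if there are finitely many scenarios and their matrices are nowhere proportional. In that case the whole domain may be biactive in every scenario. It also covers certain continuous distributions, and finitely many scalar coefficients if the biactive sets do not overlap. The results are as follows.

1. Let $U_{\rm ad}=U$ and let $\mathcal J$ be locally Lipschitz and Clarke regular on $L^2(\Xi,L^2(\Omega))$. This includes risk-averse tracking functionals. Then every local minimizer satisfying (CQ) is strongly stationary (Theorem 4.2).
2. Let the $J_\xi$ be continuously differentiable and satisfy a standard growth condition. Under (CQ), the three sets in (1.1) are equal (Theorem 5.3). Hence (1.2) is Clarke stationarity, for any $U_{\rm ad}$.
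3. Let the $a_\xi$ be constant in space. Then equality holds in (1.1) for all data if and only if the $a_\xi$ are pairwise non-proportional outside a null set. Local minimizers are strongly stationary for all distributions and all data as in item 1 if and only if the symbol of no $L_\xi^{-1}$ is a positive mixture of the others (Theorem 6.1).

The mechanism is nonlinear. A control concentrated near a point can produce a narrow downward spike in the linear response of one scenario while leaving the others almost unchanged. A fine array of such spikes is negligible in $L^2(\Omega)$, but the obstacle problem reacts to it as if its obstacle had been raised. In this way one control acts like a separate obstacle control for each scenario (Theorem 3.6).

Several ingredients are classical. The spikes come from superposing many scales, a device connected with the $L^\infty$ non-inequality of de Leeuw and Mirkil [10]. Limits of finely oscillating obstacles were studied in [4, 7], and homogenization was applied to stationarity concepts for one obstacle problem in [12]. For a single scenario, Section 5.1 builds on the description of generalized derivatives by capacitary measures in [19] and on a variation argument from [6].

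The paper proceeds as follows. Section 2 contains the setting and the constraint qualification. The oscillating controls are constructed in Section 3. Sections 4 and 5 treat strong stationarity and the Clarke subdifferential, and Section 6 discusses the necessity of the assumptions.

## 2. Properties of the stochastic obstacle problem

### 2.1. Problem setting

Set $\mathbf Y=L^2(\Xi,H_0^1(\Omega))$ and $\mathbf H=L^2(\Xi,L^2(\Omega))$. Bold letters denote functions of $\xi$, as in $\mathbf y=(y_\xi)$. A norm without subscript is the norm $\|\nabla v\|_{L^2}$ of $H_0^1(\Omega)$ or its dual norm. The following is assumed throughout.

**Assumption 2.1.**

1. $\Xi$ is a compact metric space and $P$ is a Borel probability measure.
2. The map $(\xi,x)\mapsto a_\xi(x)$ is continuous on $\Xi\times\bar\Omega$ and Lipschitz in $x$, uniformly in $\xi$. Its values are symmetric positive definite matrices.
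3. $\mathbf b\in\mathbf Y^*$, $\boldsymbol\psi\in L^2(\Xi,H^1(\Omega))$, and $K_{\psi_\xi}\neq\emptyset$ for all $\xi$.

The maps $S_\xi:H^{-1}(\Omega)\to H_0^1(\Omega)$ are then uniformly Lipschitz, and the solutions belong to $\mathbf Y$ for all loads in $\mathbf Y^*$, see [13, Thm. 7.3].

We use standard facts on capacity from [1] and [5, Sect. 6.4]. Sobolev functions are identified with quasi-continuous Borel representatives, and "q.e." means up to a set of capacity zero. For quasi-open $D$, the space $H_0^1(D)$ consists of all $v\in H_0^1(\Omega)$ that vanish q.e. outside $D$. A nonnegative $\nu\in H^{-1}(\Omega)$ is a Radon measure that does not charge sets of capacity zero, and $\langle\nu,v\rangle=\int v\,d\nu$. For a Borel set $B\subset\Omega$, let $\mathcal M(B)$ be the cone of all such $\nu$ whose support is a compact subset of $B$. If $\operatorname{cap}(B)>0$, then $\mathcal M(B)\ne\{0\}$.

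### 2.2. The linearized problem

Fix $z\in H^{-1}(\Omega)$. Let $A_\xi=\{S_\xi(z)=\psi_\xi\}$ be the active set. Let $N_\xi\subset A_\xi$ be the strictly active set, that is, the fine support of $L_\xi S_\xi(z)-b_\xi-z$. Both are quasi-closed, and we take them to be Borel sets. The inactive set is $I_\xi=\Omega\setminus A_\xi$ and the biactive set is $B_\xi=A_\xi\setminus N_\xi$. Put

$$V_\xi=H_0^1(\Omega\setminus N_\xi),\qquad \mathcal K_\xi=\{v\in V_\xi: v\ge0\text{ q.e. on }B_\xi\}.$$

Let $\mathcal K_\xi^*$ be the cone of all $\zeta\in H^{-1}(\Omega)$ that are nonnegative on $\mathcal K_\xi$.

By Mignot's theorem [16], see also [13, Sect. 4.1], the directional derivative $T_\xi f:=S_\xi'(z;f)$ exists and solves the variational inequality for $L_\xi$ on $\mathcal K_\xi$ with load $f$. It depends only on the restriction of $f$ to $V_\xi$. For $\phi\in V_\xi$ we define

$$T_\xi^\phi f:=\phi+T_\xi(f-L_\xi\phi).$$

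This is the solution of the linearized problem in which the obstacle $0$ on $B_\xi$ is replaced by $\phi$. Thus $\eta=T_\xi^\phi f$ is characterized by

$$\eta-\phi\in\mathcal K_\xi,\qquad \zeta:=L_\xi\eta-f\in\mathcal K_\xi^*,\qquad\langle\zeta,\eta-\phi\rangle=0. \tag{2.1}$$

For $\mathbf f\in\mathbf Y^*$, the function $\mathbf T\mathbf f=(T_\xi f_\xi)$ is a dominated limit of difference quotients and belongs to $\mathbf Y$. Let $\mathbf K\subset\mathbf Y$ and $\mathbf K^*\subset\mathbf Y^*$ consist of the selections of $\mathcal K_\xi$ and $\mathcal K_\xi^*$. If $(f_n)$ is dense in $H^{-1}(\Omega)$, then $(T_\xi f_n)$ is dense in $\mathcal K_\xi$ for every $\xi$. Hence $\mathbf K^*$ is the dual cone of $\mathbf K$.

When $\xi$ is fixed, we drop it from the notation. For quasi-open $D$, let $G_Df\in H_0^1(D)$ solve $\langle LG_Df-f,v\rangle=0$ for all $v\in H_0^1(D)$, and set $\Pi_Dv=v-G_DLv$. Then $\Pi_Dv=v$ q.e. outside $D$, and $L\Pi_Dv$ vanishes on $H_0^1(D)$. If $c\ge0$ and $v\le c$ q.e. outside $D$, testing with $(\Pi_Dv-c)^+$ gives $\Pi_Dv\le c$. In particular, $\Pi_D$ preserves order.

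### 2.3. The constraint qualification

For a symmetric positive definite matrix $a$ write $a[\omega]=\omega^\top a\,\omega$. Let $\mathcal W$ be the linear span of the functions $a\mapsto1/a[\omega]$, $\omega\in\mathbb R^d\setminus\{0\}$.

**Definition 2.2.** A continuous family $(a_\xi)_{\xi\in X}$ of such matrices over a compact metric space $X$ is called *extremal* if, for every $\xi_0\in X$, the only nonnegative Borel measure $\pi$ on $X$ with

$$\int_X\frac{d\pi(\xi)}{a_\xi[\omega]}=\frac1{a_{\xi_0}[\omega]}\quad\text{for all }\omega\ne0 \tag{2.2}$$

is the Dirac measure at $\xi_0$.

For an extremal family and $\theta\in C(X)$ we have

$$\sup\{\Psi(a_{\xi_0}):\Psi\in\mathcal W,\ \Psi(a_\xi)\le\theta(\xi)\text{ for all }\xi\in X\}=\theta(\xi_0). \tag{2.3}$$

This is a standard argument from Choquet theory [18]. The left side is a finite superlinear functional of $\theta$, since $\mathcal W$ contains positive functions. By the Hahn–Banach theorem, it has a linear majorant that agrees with it at the given $\theta$. Such a majorant is a nonnegative measure satisfying (2.2).

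For $i<j$, let $\tau_{ij}(a)$ be the root of $t\mapsto a[te_i+e_j]$ in the upper half plane. These numbers determine $a$ up to a positive factor.

**Lemma 2.3.** *Let $(a_\xi)_{\xi\in X}$ be a continuous family of pairwise non-proportional matrices. It is extremal in each of the following cases.*

1. *$X$ is finite. In this case, every function on $X$ has the form $\xi\mapsto\Psi(a_\xi)$ with $\Psi\in\mathcal W$.*
2. *The matrices $a_\xi/\operatorname{tr}a_\xi$ all have the same eigenvalues, counted with multiplicity.*
3. *Each set $X_{ij}=\{\tau_{ij}(a_\xi):\xi\in X\}$ has empty interior and connected complement in $\mathbb C$.*

*Proof.* 1. Since $d\ge2$, the polynomials $a_\xi[\cdot]$ are irreducible over $\mathbb R$, and no two are associated. Suppose that $\sum_\xi t_\xi/a_\xi[\cdot]=0$. Clearing denominators shows that $a_\xi[\cdot]$ divides $t_\xi\prod_{\xi'\ne\xi}a_{\xi'}[\cdot]$, so $t_\xi=0$. Both claims follow from this linear independence.

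2. Restrict the functions $1/a_\xi[\cdot]$ to the unit sphere and normalize them to have integral one. They are then distinct rotations of one function, so their $L^2$ norms agree. Equation (2.2) writes one of them as a probability average of the family. Strict convexity of the $L^2$ norm gives the claim.

3. With $\tau=\tau_{ij}(a)$ we have $a[te_i+e_j]=a_{ii}|t-\tau|^2$. Its reciprocal is a positive multiple of the Poisson kernel of the half plane. Let $\pi$ satisfy (2.2). Multiplying $\pi$ by a positive continuous weight and pushing it forward, we get a measure $\tilde\pi$ on $X_{ij}$ such that
$$\int F\,d\tilde\pi=F(\tau_{ij}(a_{\xi_0}))$$
for all bounded holomorphic $F$ on the half plane. The identity extends to polynomials by locally uniform approximation. Lavrentiev's theorem [11, Chap. II] states that polynomials are uniformly dense in the continuous functions on a compact plane set with empty interior and connected complement. Hence $\tilde\pi$ is the Dirac measure at $\tau_{ij}(a_{\xi_0})$. As this holds for all $i<j$, the measure $\pi$ is concentrated at $\xi_0$. Its mass is one by (2.2). □

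**Definition 2.4.** We say that *(CQ) holds at $z$* if one of the following conditions is satisfied.

- **(CQ1)** $\Xi$ is finite. For each $i\in\Xi$, every $v\in V_i$ that is nonnegative q.e. on
$$B_i^*:=B_i\setminus\bigcup_{j\ne i}(B_j\cap Z_{ij}),\qquad Z_{ij}:=\{x\in\Omega:a_i(x),\,a_j(x)\text{ are proportional}\},$$
belongs to $\mathcal K_i$.
- **(CQ2)** There is a closed subset $\mathcal C$ of $\Xi\times\Omega$ with two properties. For $P$-a.a. $\xi$, we have $(\xi,x)\in\mathcal C$ for q.e. $x\in B_\xi$. For every $x\in\Omega$, the family $(a_\xi(x))$ over $\{\xi:(\xi,x)\in\mathcal C\}$ is extremal.

**Remark 2.5.**

1. (CQ1) holds if $\operatorname{cap}(B_i\cap B_j\cap Z_{ij})=0$ for $i\ne j$. If $\operatorname{cap}(Z_{ij})=0$ for $i\ne j$, it holds at every $z$, for all loads and obstacles. For example, let $a_\xi(x)=\sigma_\xi(x)M_\xi$ with scalar $\sigma_\xi$, and let the law of $M_\xi/\operatorname{tr}M_\xi$ have no atoms. Then, almost surely, every sample average approximation with independent samples satisfies (CQ1) everywhere. The other data may depend on arbitrarily many random parameters.
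2. (CQ1) also applies to scalar coefficients. Let $z,b_i\in L^2(\Omega)$ and $\psi_i\in H^2(\Omega)$. Then $S_i(z)\in H^2_{\rm loc}(\Omega)$, see [20], and hence $z=L_i\psi_i-b_i$ a.e. on $B_i$. If the functions $L_i\psi_i-b_i$ are pairwise different a.e., then $B_i\setminus B_i^*$ has measure zero. So (CQ1) holds if, in addition, each $B_i$ lies between a Lipschitz open set and its closure.
3. (CQ2) holds everywhere, with $\mathcal C=\Xi\times\Omega$, if Lemma 2.3 applies to $(a_\xi(x))_{\xi\in\Xi}$ for each $x$. Part 2 of the lemma covers an anisotropic material whose orientation is the random parameter. Part 3 covers all pairwise non-proportional families with $d=2$ and $\Xi\subset\mathbb R$.

## 3. Raising the obstacles by a common control

In this section we construct controls $h$ for which $\mathbf T(\cdot+h)$ approximates $\mathbf T^{\boldsymbol\phi}$, where $\boldsymbol\phi\in\mathbf K$ is arbitrary. Constants $C$ depend only on $\Omega$ and the coefficients.

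### 3.1. A single spike

Let $\mathcal A$ be the compact set of all matrices $a_\xi(x)$.

**Lemma 3.1.** *Let $\Psi\in\mathcal W$ and $\varepsilon>0$. There are functions $R$ and $W_a$, $a\in\mathcal A$, in a bounded subset of the Schwartz space such that*
$$-\operatorname{div}(a\nabla W_a)=R,\qquad|W_a(0)-\Psi(a)|\le\varepsilon,\qquad\min_{0\le t\le1}|W_a(y)-t\Psi(a)|\le\varepsilon$$
*for all $a\in\mathcal A$ and $y\in\mathbb R^d$.*

*Proof.* Write $\Psi(a)=\sum_jc_j/a[\omega_j]$. Let $\gamma\in C_c^\infty(\mathbb R^d\setminus\{0\})$ be a mollification of $\sum_jc_j\delta_{\omega_j}$, and put
$$W_a^0(y)=\int\frac{\gamma(\omega)\cos(\omega\cdot y)}{a[\omega]}\,d\omega .$$
These functions are bounded in the Schwartz space, and $\operatorname{div}(a\nabla W_a^0)$ does not depend on $a$. For a sufficiently fine mollification there is $\Lambda>1$ such that, for all $a\in\mathcal A$,
$$|W_a^0(y)-\Psi(a)|\le\tfrac\varepsilon2\ \text{ if }|y|\le1/\Lambda,\qquad|W_a^0(y)|\le\tfrac\varepsilon2\ \text{ if }|y|\ge\Lambda .$$
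Set $W_a(y)=\frac1n\sum_{l=1}^nW_a^0(\Lambda^{2l}y)$. Again $\operatorname{div}(a\nabla W_a)$ does not depend on $a$. For each $y$, at most one index $l$ satisfies $1/\Lambda<\Lambda^{2l}|y|<\Lambda$. For large $n$, its contribution is at most $\varepsilon/2$. □

### 3.2. Random arrays of spikes

The biactive sets may be very irregular, so we place the spikes at random. Expectation with respect to this auxiliary randomness is denoted by $\mathsf E$.

Take a Poisson process of intensity one in $\mathbb R^d$ and delete every point that has another point within distance one. This is Matérn's hard-core process [15]. Give the remaining points independent uniform marks in $\{1,\dots,M\}$, and let $\mathcal P_n$ be the points with mark $n$. The marked process is stationary with positive intensity, and its restrictions to sets at distance greater than two are independent. For $\ell>0$ and $0<\rho<1/2$ put
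$$E_n=\{x:\operatorname{dist}(x,\ell\mathcal P_n)\le\rho\ell\}.$$
The probability $\beta>0$ that $x\in E_n$ does not depend on $x$, $n$ or $\ell$, and $\beta\to0$ as $\rho\to0$.

**Lemma 3.2.** *For $\nu\in\mathcal M(\Omega)$ and fixed $\rho$, we have $\mathsf E\|\beta^{-1}1_{E_n}\nu-\nu\|^2\to0$ as $\ell\to0$.*

*Proof.* Since $\nu$ has compact support, it belongs to $H^{-1}(\mathbb R^d)$. The squared norm in that space is the energy with respect to the Bessel kernel $\mathcal G>0$. The covariance of $\beta^{-1}1_{E_n}(x)$ and $\beta^{-1}1_{E_n}(y)$ is at most $1/\beta$, and it vanishes for $|x-y|>3\ell$. Therefore
$$\mathsf E\|\beta^{-1}1_{E_n}\nu-\nu\|^2\le\frac C\beta\iint_{|x-y|\le3\ell}\mathcal G(x-y)\,d\nu(x)\,d\nu(y).$$
The energy of $\nu$ is finite, and $\mathcal G(0)=\infty$ because $d\ge2$. So the diagonal is a $\nu\otimes\nu$-null set, and dominated convergence applies. □

An *elementary profile* is a function $\Phi^n_\xi(x)=\chi_n(x)\Psi_n(a_\xi(x))$ with $\Psi_n\in\mathcal W$, $\chi_n\in C_c(\Omega)$ and $0\le\chi_n\le1$. We extend it by zero for $x\notin\Omega$. A *profile* is a maximum $\Phi=\max(\Phi^1,\dots,\Phi^M)$ of elementary profiles with $\Phi^1=0$. Put $c_\Phi=1+\max_n\|\Phi^n\|_\infty$.

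**Lemma 3.3.** *Let $\Phi$ be a profile and $0<\varepsilon<1$. There is $\rho\in(0,1/2)$ such that, for all small $\ell$, there are bounded random functions $h,w_\xi\in C_c^\infty(\Omega)$ with $\mathsf Eh=0$ and, for all $\xi$, $x$ and $n$,*
$$\mathsf E\|L_\xi w_\xi-h\|^2\le\varepsilon,\qquad\mathsf E|w_\xi(x)|\le\varepsilon,\qquad|w_\xi|\le c_\Phi, \tag{3.1}$$
$$-w_\xi\le\Phi_\xi+\varepsilon\ \text{ in }\Omega,\qquad-w_\xi\ge\Phi^n_\xi-\varepsilon\ \text{ in }E_n\cap\Omega. \tag{3.2}$$

*Proof.* Apply Lemma 3.1 to $\Psi_n$ with accuracy $\varepsilon/4$ to get $R^n$ and $W_a^n$. Fix $\vartheta\in C_c^\infty(\Omega)$ with $0\le\vartheta\le1$ and $\vartheta=1$ near the supports of the $\chi_n$. For $0<\kappa<1$ let $r=\kappa\ell$ and
$$\hat w_\xi=-\vartheta\sum_n\sum_{X\in\ell\mathcal P_n}\chi_n(X)\,W^n_{a_\xi(X)}\Big(\frac{\cdot-X}r\Big),\qquad
\hat h=-\frac\vartheta{r^2}\sum_n\sum_{X\in\ell\mathcal P_n}\chi_n(X)\,R^n\Big(\frac{\cdot-X}r\Big).$$
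Define $w_\xi=\hat w_\xi-\mathsf E\hat w_\xi$ and $h=\hat h-\mathsf E\hat h$. Below, $C'$ may depend on $\Phi$ and $\varepsilon$, but not on $\kappa$, $\ell$ or $\xi$.

Let $\Sigma(x)=\sum_X(1+|x-X|/r)^{-d-1}$, summed over all points. The points are $\ell$-separated. Hence at most one satisfies $|x-X|<\ell/2$, and the others contribute at most $C\kappa^{d+1}$. Thus $\Sigma\le C$. By stationarity, $\mathsf E\Sigma(x)\le C\kappa^d$. Also $|\hat w_\xi|\le C'\Sigma$.

The difference $L_\xi\hat w_\xi-\hat h$ consists of terms containing $\nabla\vartheta$ and of $\vartheta\operatorname{div}\sigma$, where
$$\sigma(x)=\sum_n\sum_{X\in\ell\mathcal P_n}\chi_n(X)\,\frac{a_\xi(x)-a_\xi(X)}r\,(\nabla W^n_{a_\xi(X)})\Big(\frac{x-X}r\Big).$$
Lipschitz continuity of $a_\xi$ and the decay of $\nabla W_a^n$ give $|\sigma|\le C'\Sigma$. On the support of $\nabla\vartheta$, the distance to the relevant points $X$ is bounded below. There, the sum in $\hat w_\xi$ and its gradient are both bounded by $C'\Sigma$. Consequently,
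$$\mathsf E\|L_\xi w_\xi-h\|^2\le\mathsf E\|L_\xi\hat w_\xi-\hat h\|^2\le C'\,\mathsf E\|\Sigma\|^2_{L^2(\Omega)}\le C'\kappa^d,\qquad\mathsf E|w_\xi(x)|\le C'\kappa^d .$$

Fix $\kappa$ so small that these bounds are at most $\varepsilon$, and that $\mathsf E\hat w_\xi(x)$ and the points with $|x-X|\ge\ell/2$ together contribute at most $\varepsilon/4$ to $w_\xi(x)$. Then fix $\rho$ such that $|W_a^n(y)-W_a^n(0)|\le\varepsilon/4$ for $|y|\le\rho/\kappa$.

Suppose that $X\in\ell\mathcal P_n$ and $|x-X|<\ell/2$. The contribution of $X$ to $-\hat w_\xi(x)$ is within $\varepsilon/4$ of $t\Phi^n_\xi(X)$ for some $t\in[0,1]$. If $x\in E_n$ and $\ell$ is small, it is within $\varepsilon/2$ of $\Phi^n_\xi(X)$. For small $\ell$ we also have $|\Phi_\xi^n(X)-\Phi_\xi^n(x)|\le\varepsilon/4$. This gives (3.2) and the last bound in (3.1). □

### 3.3. The response of one scenario

Fix $\xi$ and write $\Pi=\Pi_{\Omega\setminus N}$. The nonnegative functional $v\mapsto\int_\Omega(v+\Pi v)\,dx$ is a measure $m$ with $m(\Omega)\le2|\Omega|$. For $w\in C_c^\infty(\Omega)$,

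$$\|w\|_{L^2}^2+\|\Pi|w|\|_{L^2}^2\le\|w\|_\infty\int|w|\,dm. \tag{3.3}$$

We call $e\in H_0^1(\Omega)$ a *barrier* if $e\ge0$ and $\langle Le,v\rangle\ge0$ for all nonnegative $v\in V$.

**Lemma 3.4.** *Let $\phi\in V$, $\eta=T^\phi f$ and $\zeta=L\eta-f$. Let $w\in C_c^\infty(\Omega)$ satisfy $-w\le\phi+e+c$ q.e. on $B$, with a barrier $e$ and a constant $c\ge0$. Then, for every $\nu\in\mathcal M(B)$,*
$$\|T(f+Lw)-\eta\|_{L^2}^2\le C\Big(\|w\|_\infty\!\int|w|\,dm+\|e\|_{L^2}^2+c^2+\|\zeta-\nu\|_{V^*}^2+\int(\eta+w)^+d\nu\Big).$$

*Proof.* Let $\tilde w=w-\Pi w\in V$. Since $L\tilde w$ and $Lw$ agree on $V$, the function $y=T(f+Lw)-\tilde w$ equals $T^{-\tilde w}f$.

For the upper bound, let $v=(y-\eta-e-\Pi|w|-c)^+\in V$. On $B$ we have
$$-\tilde w\le\phi+e+c+\Pi|w|\le\eta+e+c+\Pi|w| .$$
So $y-v$ is admissible in the variational inequality for $y$, and $\langle Ly-f,v\rangle\le0$. On the other hand, $\langle L(\eta+e+\Pi|w|)-f,v\rangle\ge0$. Subtracting gives $\langle Lv,v\rangle\le0$, so $v=0$.

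For the lower bound, let $s=(\eta-y-\Pi|w|)^+\in\mathcal K$. On $B$ we have $y\ge-w+\Pi w$, and hence $s\le(\eta+w)^+$. Using $Ly-f\in\mathcal K^*$, we find
$$\langle Ls,s\rangle=\langle L(\eta-y),s\rangle\le\langle\zeta,s\rangle\le\|\zeta-\nu\|_{V^*}\|s\|+\int(\eta+w)^+d\nu .$$

The two bounds give $|T(f+Lw)-\eta|\le|w|+2\Pi|w|+e+c+s$. The claim follows from (3.3), coercivity and Young's inequality. □

### 3.4. The approximation theorem

The constraint qualification enters only through the next lemma.

**Lemma 3.5.** *Let (CQ) hold at $z$. Let $0\le\theta\in C_c(\Xi\times\Omega)$, let $\mathcal Z\subset\mathbf K^*$ be finite, and let $0<\delta<1$. Then there is a profile $\Phi$ such that the following holds for $P$-a.a. $\xi$.*

1. *There is a barrier $e_\xi$ with $\|e_\xi\|_{L^2}\le C\delta$ and $\Phi_\xi\le\theta_\xi+\delta+e_\xi$ q.e. on $B_\xi$.*
2. *For each $\boldsymbol\zeta\in\mathcal Z$ there is $\nu\in\mathcal M(B_\xi)$ with $\|\zeta_\xi-\nu\|_{V_\xi^*}<\delta$ and $\Phi_\xi\ge\theta_\xi$ $\nu$-a.e.*

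*Proof.* If $B'$ is a Borel set and $\int v\,d\nu\ge0$ for all $\nu\in\mathcal M(B')$, then $v\ge0$ q.e. on $B'$. By the bipolar theorem, every element of $\mathcal K_\xi^*$ is therefore a limit in $V_\xi^*$ of elements of $\mathcal M(B_\xi)$. Under (CQ1), the same is true with $\mathcal M(B_\xi^*)$.

*Case (CQ2).* Let $(\xi_0,x_0)\in\mathcal C\cap\operatorname{supp}\theta$. By (2.3), there is $\Psi\in\mathcal W$ with
$$\Psi(a_{\xi_0}(x_0))>\theta_{\xi_0}(x_0),\qquad\Psi(a_\xi(x_0))\le\theta_\xi(x_0)+\tfrac\delta2\quad\text{whenever }(\xi,x_0)\in\mathcal C.$$
Since $\mathcal C$ is closed and $\Xi$ is compact, $\Psi(a_\xi(x))\le\theta_\xi(x)+\delta$ for all $(\xi,x)\in\mathcal C$ with $x$ near $x_0$. Multiplying by a cutoff function gives an elementary profile that is at most $\theta+\delta$ on $\mathcal C$ and exceeds $\theta$ near $(\xi_0,x_0)$. By compactness, the maximum of zero and finitely many of these satisfies $\theta\le\Phi\le\theta+\delta$ on $\mathcal C$. Both claims follow, with $e_\xi=0$.

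*Case (CQ1).* Let $\Lambda=1+c_0(1+\|\theta\|_\infty)$, where $c_0$ is the ratio of the largest and the smallest eigenvalue occurring in $\mathcal A$. For each $i$ and $\boldsymbol\zeta$, choose $\nu\in\mathcal M(B_i^*)$ with $\|\zeta_i-\nu\|_{V_i^*}<\delta$. Let $F_i\subset B_i^*$ be the union of the supports of these measures, and let $F=\bigcup_iF_i$.

We may assume that $m_j(F)<(\delta/\Lambda)^2$ for all $j$. To see this, replace each $\nu$ by $\beta^{-1}1_{E_1}\nu$ and note that $\mathsf E\,m_j(E_1\cap\Omega)=\beta m_j(\Omega)$. If first $\rho$ and then $\ell$ are small, Lemma 3.2 and Markov's inequality provide a suitable realization.

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $F$, and $\int\chi\,dm_j<(\delta/\Lambda)^2$ for all $j$. The set $A_j\cap\{\Pi_j\chi\le1/2\}$ is quasi-closed, and $\Pi_j\chi=1$ q.e. on $F\cap N_j$. Hence there is an open set $O_j$ with $\operatorname{cap}(O_j)<(\delta/\Lambda)^2$ such that
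$$Q_j=\big(A_j\cap\{\Pi_j\chi\le\tfrac12\}\big)\setminus O_j$$
is closed in $\Omega$ and $Q_j\cap F\subset B_j$. Let $s_j$ be the capacitary potential of $O_j$ for $L_j$. Then $e_j=\Lambda(2\Pi_j\chi+s_j)$ is a barrier with $e_j\ge\Lambda$ q.e. on $B_j\setminus Q_j$. By (3.3), $\|e_j\|_{L^2}\le C\delta$.

Now let $x_0\in F_i$. By Lemma 2.3.1 and homogeneity, there is $\Psi\in\mathcal W$ with $\Psi(a_i(x_0))=\theta_i(x_0)+\delta/2$ that vanishes at all $a_j(x_0)$ not proportional to $a_i(x_0)$. At the proportional ones, its value is less than $\Lambda$. Moreover, if $j\ne i$ and $x_0\in Z_{ij}$, then $x_0\notin B_j$, because $x_0\in B_i^*$. Hence $x_0\notin Q_j$.

A cutoff function with small support thus gives an elementary profile that exceeds $\theta_i$ near $x_0$ in scenario $i$. In each scenario $j$, this profile is at most $\Lambda$ in $\Omega$ and at most $\theta_j+\delta$ on $Q_j$. Cover the sets $F_i$ by finitely many of these neighborhoods, and let $\Phi$ be the maximum of zero and the corresponding elementary profiles. □

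**Theorem 3.6.** *Let (CQ) hold at $z$. Let $\boldsymbol\phi\in\mathbf K$ and $u_0\in L^2(\Omega)$, and let $\mathcal F\subset\mathbf Y^*$ be finite. Then*
$$\inf_{h\in C_c^\infty(\Omega)}\Big[(u_0,h)_{L^2}+\sum_{\mathbf f\in\mathcal F}\big\|\mathbf T(\mathbf f+h)-\mathbf T^{\boldsymbol\phi}\mathbf f\big\|_{\mathbf H}\Big]\le0. \tag{3.4}$$

*Proof.* Since $\phi_\xi+\mathcal K_\xi=\phi_\xi^++\mathcal K_\xi$, we may assume that $\boldsymbol\phi\ge0$. Let $0\le\boldsymbol\theta\in\mathbf Y\cap C_c(\Xi\times\Omega)$. Such functions approximate $\boldsymbol\phi$ in $\mathbf Y$. For $\mathbf f\in\mathcal F$ put $\boldsymbol\eta=\mathbf T^{\boldsymbol\phi}\mathbf f$ and $\boldsymbol\zeta=\mathbf L\boldsymbol\eta-\mathbf f$. Let $\Phi$ be the profile from Lemma 3.5 for $\boldsymbol\theta$, these finitely many $\boldsymbol\zeta$, and some $\delta$. Let $h$ and $w_\xi$ be given by Lemma 3.3.

Fix $\mathbf f$ and $\xi$, and take $e$ and $\nu$ from Lemma 3.5. Let $e'$ solve the obstacle problem in $H_0^1(\Omega)$ with obstacle $|\theta-\phi|$ and zero load. It is a barrier with $\|e'\|\le C\|\theta-\phi\|$. By (3.2),
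$$-w\le\phi+(e+e')+(\delta+\varepsilon)\quad\text{q.e. on }B.$$

Split $\nu=\sum_n\nu_n$ such that $\Phi=\Phi^n$ holds $\nu_n$-a.e., and put $\nu'=\beta^{-1}\sum_n1_{E_n}\nu_n\in\mathcal M(B)$. By Lemma 3.2, $\mathsf E\|\nu'-\nu\|^2\to0$ as $\ell\to0$. By (3.2), we have $-w\ge\theta-\varepsilon$ $\nu'$-a.e. Therefore
$$\mathsf E\int(\eta+w)^+d\nu'\le\langle\nu,(\eta-\theta)^+\rangle+\varepsilon\,\nu(\Omega).$$
The functions $(\eta-\theta)^+$ and $(\phi-\theta)^+$ belong to $V$, and $(\eta-\theta)^+\le(\eta-\phi)+(\phi-\theta)^+$ q.e. on $B$. So (2.1) yields
$$\langle\nu,(\eta-\theta)^+\rangle\le\delta\|\eta-\theta\|+\langle\zeta,(\eta-\theta)^+\rangle\le\delta\|\eta-\theta\|+\|\zeta\|\,\|\phi-\theta\| .$$

We apply Lemma 3.4 with $\nu'$, and then use (3.1) and the Lipschitz continuity of $T$. With $\varepsilon$ and $\ell$ running through null sequences, we obtain
$$\limsup_{\varepsilon\to0}\limsup_{\ell\to0}\mathsf E\|T(f+h)-\eta\|_{L^2}^2\le C\big(\delta^2+\|\phi-\theta\|^2+\delta\|\eta-\theta\|+\|\zeta\|\,\|\phi-\theta\|\big). \tag{3.5}$$

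Lemma 3.4 with $e=0$, $c=c_\Phi$ and $\nu=0$ bounds the expectation in (3.5) by the integrable function $C(c_\Phi^2+\|\zeta_\xi\|^2)$. By Fatou's lemma, (3.5) thus remains valid with the integral over $\Xi$ placed inside the upper limits. The integrated right side is arbitrarily small if $\boldsymbol\theta$ is close to $\boldsymbol\phi$ and $\delta$ is small. Since $\mathsf E(u_0,h)_{L^2}=0$, the expectation of the bracket in (3.4) can be made arbitrarily small. Some realization of $h$ gives a value no larger than this expectation. □

Although we do not need it later, the theorem also shows that one control can approximate any admissible random state.

**Corollary 3.7.** *Let $\boldsymbol\psi\in\mathbf Y$ and let $(a_\xi(x))_{\xi\in\Xi}$ be extremal for every $x\in\Omega$. Then $\mathbf S(U)$ is dense in $\{\mathbf y\in\mathbf H:\mathbf y\ge\boldsymbol\psi\}$.*

*Proof.* Let $\mathbf T$ belong to the problem with zero obstacles and loads at $z=0$, for which (CQ2) holds and $B_\xi=\Omega$. Then $\mathbf S(u)=\boldsymbol\psi+\mathbf T(\mathbf f+u)$ with $\mathbf f=\mathbf b-\mathbf L\boldsymbol\psi$. The map $\mathbf T$ is Lipschitz and vanishes on nonpositive loads, and bounded functions are dense in $\mathbf Y^*$. Hence, for $0\le\boldsymbol\phi\in\mathbf Y$, we have $\mathbf T^{\boldsymbol\phi}(\mathbf f-c)\to\boldsymbol\phi$ as the constant $c$ tends to infinity. Now apply Theorem 3.6 with $u_0=0$. □

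## 4. Strong stationarity

In this section, $\mathcal J:\mathbf H\to\mathbb R$ is locally Lipschitz and Clarke regular. Thus $\mathcal J'(\mathbf y;\cdot)$ exists and is the support function of $\partial_C\mathcal J(\mathbf y)$. We fix $\bar u\in U$, set $\bar{\mathbf y}=\mathbf S(\bar u)$, and use the notation of Section 2.2 with $z=\iota\bar u$.

**Definition 4.1.** The control $\bar u$ is *strongly stationary* if there are $\mathbf g\in\partial_C\mathcal J(\bar{\mathbf y})$ and $\mathbf q\in\mathbf Y$ with

$$\mathbb E[q_\xi]+\alpha\bar u=0,\qquad q_\xi\in\mathcal K_\xi\ \text{ and }\ g_\xi-L_\xi q_\xi\in\mathcal K_\xi^*\quad\text{for $P$-a.a. }\xi. \tag{4.1}$$

Almost every scenario then satisfies the sign conditions of [17].

**Theorem 4.2.** *Consider the following statements.*

- *(i) $\mathcal J'(\bar{\mathbf y};\mathbf Th)+\alpha(\bar u,h)\ge0$ for all $h\in U$.*
- *(ii) $\mathcal J'(\bar{\mathbf y};\boldsymbol\eta)+\alpha(\bar u,h)\ge0$ for all $h\in U$ and $\boldsymbol\eta\in\mathbf K$ with $\mathbf L\boldsymbol\eta-h\in\mathbf K^*$.*
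- *(iii) $\bar u$ is strongly stationary.*

*Statements (ii) and (iii) are equivalent and imply (i). If (CQ) holds at $\iota\bar u$, all three are equivalent. In particular, for $U_{\rm ad}=U$, every local minimizer of* (P) *at which (CQ) holds is strongly stationary.*

*Proof.* Statement (i) says that all directional derivatives of the reduced objective are nonnegative, so it holds at local minimizers. It follows from (ii) by (2.1).

(i) ⇒ (ii) under (CQ). Let $(h,\boldsymbol\eta)$ be as in (ii). By (2.1), $\mathbf T^{\boldsymbol\eta}h=\boldsymbol\eta$. Let $\Lambda>0$ be a Lipschitz constant of $\mathcal J'(\bar{\mathbf y};\cdot)$. For $h'\in C_c^\infty(\Omega)$, statement (i) in the direction $h+h'$ gives
$$0\le\mathcal J'(\bar{\mathbf y};\boldsymbol\eta)+\alpha(\bar u,h)+\Lambda\Big[\big(\tfrac\alpha\Lambda\bar u,h'\big)+\|\mathbf T(h+h')-\mathbf T^{\boldsymbol\eta}h\|_{\mathbf H}\Big].$$
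Take the infimum over $h'$ and use Theorem 3.6.

(ii) ⇒ (iii). For $(\mathbf f,\mathbf k)\in\mathbf Y^*\times\mathbf H$ define
$$\Theta(\mathbf f,\mathbf k)=\inf\{\mathcal J'(\bar{\mathbf y};\boldsymbol\eta+\mathbf k)+\alpha(\bar u,h):h\in U,\ \boldsymbol\eta\in\mathbf K,\ \mathbf L\boldsymbol\eta-h-\mathbf f\in\mathbf K^*\}.$$
The pair $(h,\boldsymbol\eta)=(0,\mathbf T\mathbf f)$ shows that $\Theta(\mathbf f,\mathbf k)\le c(\|\mathbf f\|_{\mathbf Y^*}+\|\mathbf k\|_{\mathbf H})$ for some $c$. Adding $(0,\mathbf T(-\mathbf f))$ to an admissible pair and using (ii) shows that $\Theta>-\infty$. So $\Theta$ is a continuous sublinear functional. By the Hahn–Banach theorem, there is $(\mathbf q,\mathbf g)\in\mathbf Y\times\mathbf H$ with $\langle\mathbf f,\mathbf q\rangle+(\mathbf g,\mathbf k)\le\Theta(\mathbf f,\mathbf k)$ for all $(\mathbf f,\mathbf k)$.

Since $\Theta(0,\mathbf k)\le\mathcal J'(\bar{\mathbf y};\mathbf k)$, we have $\mathbf g\in\partial_C\mathcal J(\bar{\mathbf y})$. For arbitrary $h\in U$, $\boldsymbol\eta\in\mathbf K$ and $\boldsymbol\zeta\in\mathbf K^*$, choose $\mathbf f=\mathbf L\boldsymbol\eta-h-\boldsymbol\zeta$ and $\mathbf k=-\boldsymbol\eta$. This gives
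$$\langle\mathbf g-\mathbf L\mathbf q,\boldsymbol\eta\rangle+\langle\boldsymbol\zeta,\mathbf q\rangle+(\mathbb E[q_\xi]+\alpha\bar u,h)\ge0 .$$
Varying $h$, $\boldsymbol\eta$ and $\boldsymbol\zeta$ separately yields (4.1).

(iii) ⇒ (ii). For $(h,\boldsymbol\eta)$ as in (ii), we have
$$\mathcal J'(\bar{\mathbf y};\boldsymbol\eta)\ge(\mathbf g,\boldsymbol\eta)\ge\langle\mathbf L\boldsymbol\eta,\mathbf q\rangle\ge(h,\mathbb E[q_\xi])=-\alpha(\bar u,h).\qquad\square$$

**Remark 4.3.**

1. Let $\mathcal J(\mathbf y)=\mathcal R(\frac12\|y_\xi-y_\xi^d\|_{L^2}^2)$ with $\mathbf y^d\in\mathbf H$ and a continuous convex risk measure $\mathcal R$ on $L^1(\Xi)$, such as the expectation or the conditional value-at-risk. By [8, Thm. 2.3.10], the theorem applies, and $g_\xi=\vartheta_\xi(\bar y_\xi-y_\xi^d)$ with a subgradient $\vartheta$ of $\mathcal R$.
2. The conclusion on local minimizers remains true whenever the tangent cone of $U_{\rm ad}$ at $\bar u$ is all of $U$. With active control constraints, strong stationarity can fail even for one scenario [22]. The weaker system of [2] covers that case and does not need (CQ).

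## 5. Characterization of the entire Clarke subdifferential

We return to the inclusions (1.1), with $p_\xi=J_\xi\circ S_\xi$ and $p=\mathbb E[p_\xi]$.

**Assumption 5.1.** Each $J_\xi:H_0^1(\Omega)\to\mathbb R$ is continuously differentiable. The map $\xi\mapsto J_\xi(y)$ is measurable for all $y$ and integrable for $y=0$. Moreover, $\|J_\xi'(y)\|\le c_1(\xi)+c_2\|y\|$ with $c_1\in L^2(\Xi)$ and $c_2\ge0$.

Then $\partial_Cp(z)\subset\mathbb E[\partial_Cp_\xi(z)]$ and (1.1) hold by [8, Thm. 2.3.10, Thm. 2.7.2], see also [13, Thm. 7.5]. We fix $z$ and put $g_\xi=J_\xi'(S_\xi(z))$, so that $\mathbf g\in\mathbf Y^*$.

### 5.1. A single scenario

In this subsection we fix $\xi$ and omit it, except in $p_\xi$. A *capacitary measure* is a Borel measure $\mu\ge0$ on $\Omega$, possibly infinite, that vanishes on sets of capacity zero. The space $X_\mu=H_0^1(\Omega)\cap L^2_\mu(\Omega)$ is a Hilbert space with inner product $\langle Lv,v'\rangle+\int vv'\,d\mu$. Let $G_\mu f\in X_\mu$ be the Riesz representative of $f\in H^{-1}(\Omega)$.

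For a Borel set $F$, let $\infty_F$ be the measure that is infinite on sets meeting $F$ in positive capacity and zero otherwise. Then $G_D=G_\mu$ for $\mu=\infty_{\Omega\setminus D}$. We use the following compactness theorem [9]: every sequence $(\mu_n)$ of capacitary measures has a subsequence such that, for some capacitary measure $\mu$, we have $G_{\mu_n}f\rightharpoonup G_\mu f$ in $H_0^1(\Omega)$ for all $f\in H^{-1}(\Omega)$.

**Lemma 5.2.** *Let Assumption 5.1 hold. For $k\in L^2(\Omega)$, Clarke's directional derivative satisfies*
$$p_\xi^\circ(z;k)=\max_{f\in H^{-1}(\Omega)}\langle g,T(f+k)-Tf\rangle=\max_D\,\langle g,G_Dk\rangle,$$
*where $D$ ranges over the quasi-open sets with $I\subset D\subset\Omega\setminus N$ up to capacity zero.*

*Proof.* 1. For every $f$, we have
$$\langle g,T(f+k)-Tf\rangle=\lim_{t\downarrow0}\frac{p_\xi(z+tf+tk)-p_\xi(z+tf)}t\le p_\xi^\circ(z;k).$$

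2. Let $D$ be admissible and $\eta=G_Dk$. Then $\langle k-L\eta,v\rangle=(k,\Pi_Dv)$ for all $v$. Define $\zeta$ by $\langle\zeta,v\rangle=(|k|,\Pi_Dv)$. Both $\zeta$ and $\zeta-(k-L\eta)$ belong to $\mathcal K^*$ and vanish on $H_0^1(D)$. For $f=L|\eta|-\zeta$, (2.1) gives $Tf=|\eta|$ and $T(f+k)=|\eta|+\eta$. Hence $G_Dk=T(f+k)-Tf$.

It remains to find an admissible $D$ with $p_\xi^\circ(z;k)\le\langle g,G_Dk\rangle$.

3. The map $S$ is differentiable almost everywhere along each line in direction $k$. By the fundamental theorem of calculus, there are $z_n\to z$ at which the two-sided derivative $\eta_n$ in direction $k$ exists and
$$p_\xi^\circ(z;k)\le\liminf_n\langle J'(S(z_n)),\eta_n\rangle.$$
Let $I_n$ be the inactive set at $z_n$. Both $\eta_n$ and $-\eta_n$ lie in the critical cone at $z_n$. Hence $\eta_n\in H_0^1(I_n)$ and $\eta_n=G_{I_n}k$. Along a subsequence, $G_{I_n}f\rightharpoonup G_\mu f$ for all $f$, and so $p_\xi^\circ(z;k)\le\langle g,G_\mu k\rangle$.

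For any $z'$, the function $v=S(z')-S(z_n)-G_{I_n}(z'-z_n)$ is nonnegative q.e. outside $I_n$. Also, $Lv$ is nonnegative on the nonnegative elements of $H_0^1(I_n)$. Testing with $v^-$ gives $v\ge0$. Passing to the limit with $z'=z+tf$ and letting $t\downarrow0$, we get
$$-T(-f)\le G_\mu f\le Tf\quad\text{for all }f\in H^{-1}(\Omega).$$
Since $T(\pm Lv)=\pm v$ for $v\in H_0^1(I)$, it follows that

$$G_\mu f\in V\ \text{ for all }f\in H^{-1}(\Omega),\qquad G_\mu Lv=v\ \text{ for all }v\in H_0^1(I). \tag{5.1}$$

4. Let $\mathcal N$ be the set of capacitary measures satisfying (5.1). The range of $G_\mu$ is dense in $X_\mu$, and $H_0^1(I)$ contains a function that is positive q.e. on $I$. Therefore (5.1) is equivalent to $X_\mu\subset V$ and $\mu(I)=0$. By the compactness theorem, $\langle g,G_\mu k\rangle$ attains its maximum on $\mathcal N$, and among the maximizers there is one that minimizes $\int_\Omega G_\mu1\,dx$. Call it $\mu$, and put $\eta=G_\mu k$ and $q=G_\mu g$.

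For a bounded Borel function $\sigma$ and small $|t|$, the measure $(1+t\sigma)\mu$ belongs to $\mathcal N$. Differentiation at $t=0$ gives $\int\sigma q\eta\,d\mu=0$. Thus $q\eta=0$ $\mu$-a.e.

Let $F=A\cap\{q=0\}$ and $\mu'=\mu+\infty_F\in\mathcal N$. Then $G_{\mu'}g=q$, so $\mu'$ is a maximizer as well. The function $G_{\mu'}1$ is the orthogonal projection of $G_\mu1$ onto $X_{\mu'}$ in $X_\mu$, and $\int_\Omega G_\mu1\,dx=\|G_\mu1\|_{X_\mu}^2$. By minimality the two functions agree, so $G_\mu1=0$ q.e. on $F$. Since $|G_\mu f|\le\|f\|_\infty G_\mu1$ for bounded $f$, a density argument gives $\eta=0$ q.e. on $F$.

Together with $q\eta=0$ $\mu$-a.e. and $\mu(I)=0$, this shows that $\mu$ is concentrated on $A\cap\{\eta=0\}$. The complement $D$ of this set is admissible, and $\eta\in H_0^1(D)$. All elements of $H_0^1(D)$ vanish $\mu$-a.e. Hence $\eta=G_Dk$. □

### 5.2. Interchange of subdifferential and expectation

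**Theorem 5.3.** *Let Assumption 5.1 hold and let $z\in H^{-1}(\Omega)$. Suppose that there are compact sets $\Xi'\subset\Xi$, with probability arbitrarily close to one, such that (CQ) holds at $z$ for the scenarios in $\Xi'$. Then*

$$\partial_Cp(z)=\mathbb E[\partial_Cp_\xi(z)]. \tag{5.2}$$

*If $z=\iota u$, the three sets in* (1.1) *coincide.*

*Proof.* Fix $k\in L^2(\Omega)$, and for $\mathbf f\in\mathbf Y^*$ put
$$\Delta(\mathbf f)=\mathbb E\langle g_\xi,T_\xi(f_\xi+k)-T_\xi f_\xi\rangle.$$
For deterministic $h\in L^2(\Omega)$, dominated convergence shows that $\Delta(h)$ is the limit of $(p(z+th+tk)-p(z+th))/t$ as $t\downarrow0$. Hence $\Delta(h)\le p^\circ(z;k)$. If $z=\iota u$, then also $\Delta(h)\le(p\circ\iota)^\circ(u;k)$. Every element of $\mathbb E[\partial_Cp_\xi(z)]$, applied to $k$, is at most $\mathbb E[p_\xi^\circ(z;k)]$. Since $L^2(\Omega)$ is dense in $H^{-1}(\Omega)$, it suffices to prove

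$$\sup_{h\in L^2(\Omega)}\Delta(h)\ge\mathbb E[p_\xi^\circ(z;k)]. \tag{5.3}$$

By Lemma 5.2, $p_\xi^\circ(z;k)$ is the supremum of $\langle g_\xi,T_\xi(f+k)-T_\xi f\rangle$ over a countable subset of $C_c^\infty(\Omega)$ that is dense in $H^{-1}(\Omega)$. So the right side of (5.3) is approximated by $\Delta(\mathbf f)$, where $\mathbf f$ is measurable and takes finitely many values in $C_c^\infty(\Omega)$.

Choose a constant $c\ge\mathbf f$ and put $\boldsymbol\phi=\mathbf T(c-\mathbf f)\in\mathbf K$. The function $G_{\Omega\setminus N_\xi}(c-f_\xi)$ is nonnegative and therefore equals $\phi_\xi$. Thus $c-L_\xi\phi_\xi$ and $f_\xi$ agree on $V_\xi$, and
$$\mathbf T^{\boldsymbol\phi}(c+k)-\mathbf T^{\boldsymbol\phi}c=\mathbf T(\mathbf f+k)-\mathbf T\mathbf f .$$
Apply Theorem 3.6 on $\Xi'$ with $u_0=0$ and $\mathcal F=\{c,c+k\}$. It yields $h_n\in C_c^\infty(\Omega)$ with
$$\mathbf T(c+h_n+k)-\mathbf T(c+h_n)\to\mathbf T(\mathbf f+k)-\mathbf T\mathbf f\quad\text{in }L^2(\Xi',L^2(\Omega)).$$
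In each scenario, these differences are bounded in $H_0^1(\Omega)$ by $C\|k\|$. Hence they also converge weakly in $L^2(\Xi',H_0^1(\Omega))$, and
$$\liminf_n\Delta(c+h_n)\ge\Delta(\mathbf f)-C\|k\|\int_{\Xi\setminus\Xi'}\|g_\xi\|\,dP(\xi).$$
Letting $P(\Xi')\to1$ proves (5.3). □

**Corollary 5.4.** *Let Assumption 5.1 hold. Suppose that there is a Borel set $\Xi_0$ of probability one such that, for every $x$, the matrices $a_\xi(x)$, $\xi\in\Xi_0$, are pairwise non-proportional. Suppose also that $d=2$ or that $a_\xi(x)/\operatorname{tr}a_\xi(x)$ does not depend on $x$. Then the conclusions of Theorem 5.3 hold at every $z$.*

*Proof.* Fix $x_0\in\Omega$. A finite Borel measure on $\mathbb C$ is carried, up to arbitrarily small mass, by a totally disconnected compact set. To see this, remove countable dense families of horizontal and vertical lines of measure zero and use inner regularity. Hence there are compact sets $\Xi'\subset\Xi_0$, with probability arbitrarily close to one, such that all sets $\{\tau_{ij}(a_\xi(x_0)):\xi\in\Xi'\}$ are totally disconnected.

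The same is then true at every $x$. Indeed, for $d=2$ these sets are homeomorphic to $\Xi'$, and in the other case they do not depend on $x$. A totally disconnected compact plane set has empty interior and connected complement. By Lemma 2.3.3, (CQ2) holds on $\Xi'$ with $\mathcal C=\Xi'\times\Omega$. □

**Remark 5.5.** By Lemma 5.2, $\partial_Cp_\xi(z)$ is the closed convex hull of the adjoint states $G_Dg_\xi$ with $I_\xi\subset D\subset\Omega\setminus N_\xi$. Under the hypotheses of Theorem 5.3, the set $D$ may thus be chosen separately in each scenario. The average of any measurable choice is an exact Clarke subgradient. In particular, the approximate subdifferential in [13, Sect. 7.2] is then exact, and (1.2) is equivalent to Clarke stationarity.

## 6. Necessity of the assumptions

For coefficients that are constant in space, the conditions found above cannot be weakened.

**Theorem 6.1.** *Let the matrices $a_\xi$ be independent of $x$.*

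1. *Let $U_{\rm ad}=U$. The family $(a_\xi)_{\xi\in\Xi}$ is extremal if and only if every local minimizer of* (P) *is strongly stationary, for all $P$, $\mathbf b$, $\boldsymbol\psi$ and all $\mathcal J$ as in Section 4.*
2. *Let $P$ be given. The $a_\xi$ are pairwise non-proportional on a set of probability one if and only if the three sets in* (1.1) *coincide, for all $u$, $\mathbf b$, $\boldsymbol\psi$ and all $J_\xi$ as in Assumption 5.1.*

*Proof.* The conditions are sufficient by Theorem 4.2 and Corollary 5.4. For necessity we take $\boldsymbol\psi=0$ and $b_\xi=-\bar u$, with $\bar u$ to be chosen. Then $B_\xi=\Omega$ at $\bar u$, and $S_\xi(\bar u+h)=T_\xi h$. The operators $T_\xi$ do not depend on $\bar u$.

1. Suppose that (2.2) holds for some $\pi\ne\delta_{\xi_0}$. Then $\pi(\{\xi_0\})<1$. After removing this atom and rescaling, we may assume that $\pi(\{\xi_0\})=0$. Let $P$ be the normalization of $\delta_{\xi_0}+\pi$, and use the index $0$ for $\xi_0$. For $h\in C_c^\infty(\Omega)$ put
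$$w_\xi=L_\xi^{-1}h,\qquad\eta_\xi=T_\xi h,\qquad v_\xi=\eta_\xi-w_\xi,\qquad n_\xi=\int_\Omega(\eta_\xi+v_\xi)\,dx .$$
These functions are continuous in $\Omega$. We have $\eta_\xi\ge0$, $L_\xi v_\xi\ge0$, $v_\xi\ge0$ and $\|w_\xi\|_{L^1}\le n_\xi$.

Fix a closed ball $Q_0\subset\Omega$ and $\vartheta\in C_c^\infty(\Omega)$ with $\vartheta=1$ near $Q_0$. Constants may now depend on $Q_0$, $\vartheta$ and $\pi$. Let $\Gamma_\xi$ be the fundamental solution of $L_\xi$ obtained from that of $-\Delta$ by a linear change of variables. Then $\vartheta w_\xi=\Gamma_\xi*L_\xi(\vartheta w_\xi)$. Integration by parts in the commutator, which is supported away from $Q_0$, gives
$$|w_\xi-\Gamma_\xi*(\vartheta h)|\le Cn_\xi\quad\text{on }Q_0.$$
By (2.2), the Fourier transform of $\Gamma_0-\int\Gamma_\xi\,d\pi$ is supported at the origin. This function grows at most logarithmically, so it is constant. Since $|\int\vartheta h\,dx|=|\int w_0L_0\vartheta\,dx|\le Cn_0$, we obtain

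$$\Big|w_0-\int w_\xi\,d\pi\Big|\le C\Big(n_0+\int n_\xi\,d\pi\Big)\quad\text{on }Q_0. \tag{6.1}$$

Let $Q\subset Q_0$ be a small closed ball, and let $\chi\ge0$ be smooth with support in $Q$ and $\max\chi=1$. Let $s$ be the capacitary potential of $F=Q\cap\{\eta_0=0\}$ for $L_0$. The measure $\gamma=L_0s$ is supported on $F$ and has mass at most $C\operatorname{cap}(Q)$. The measure $L_0v_0$ is carried by $\{\eta_0=0\}$. Therefore

$$\langle L_0v_0,\chi\rangle\le\langle L_0v_0,s\rangle=\int v_0\,d\gamma=-\int w_0\,d\gamma. \tag{6.2}$$

On $Q_0\times Q_0$, the Green function of $L_\xi$ differs from $\Gamma_\xi(x-y)$ by a bounded amount, and $\Gamma_\xi(x-y)\le C\Gamma_0(x-y)+C$. Thus $L_\xi^{-1}\gamma\le Cs+C\le C$ on $Q$. The maximum principle gives $L_\xi^{-1}\gamma\le CL_\xi^{-1}1$ in $\Omega$. Hence

$$-\int w_\xi\,d\gamma\le\int v_\xi\,d\gamma=\langle L_\xi v_\xi,L_\xi^{-1}\gamma\rangle\le C\int_\Omega v_\xi\,dx\le Cn_\xi. \tag{6.3}$$

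Combining (6.1)–(6.3), we find, with $\varepsilon=C\operatorname{cap}(Q)$,
$$\langle L_0v_0,\chi\rangle\le\varepsilon n_0+C\int n_\xi\,d\pi .$$
Choose $Q$ so small that $2\varepsilon L_0^{-1}1\le1/2$. The last inequality says that $\Lambda(\mathbf Th,h)\ge0$ for the continuous linear functional
$$\Lambda(\boldsymbol\eta,h)=(h,\chi)-(\eta_0,L_0\chi)+\varepsilon\int_\Omega(2\eta_0-L_0^{-1}h)\,dx+C\int_\Xi\int_\Omega(2\eta_\xi-L_\xi^{-1}h)\,dx\,d\pi$$
on $\mathbf H\times U$. By density, it holds for all $h\in U$.

Define $\mathbf g$ and $\bar u$ by $\Lambda(\boldsymbol\eta,h)=(\mathbf g,\boldsymbol\eta)_{\mathbf H}+\alpha(\bar u,h)$, and let $\mathcal J=(\mathbf g,\cdot)_{\mathbf H}$. The objective at $\bar u+h$ exceeds its value at $\bar u$ by $\Lambda(\mathbf Th,h)+\frac\alpha2\|h\|_U^2$. So $\bar u$ is the unique global minimizer.

Now let $\zeta\ge0$ be smooth, nonzero and supported in $\{\chi>1/2\}$. Take $\eta_0=L_0^{-1}\zeta$ and $\eta_\xi=0$ for $\xi\ne\xi_0$. Together with $h=0$, this is admissible in Theorem 4.2(ii), but
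$$\Lambda(\boldsymbol\eta,0)=(\zeta,\,2\varepsilon L_0^{-1}1-\chi)<0 .$$
Hence $\bar u$ is not strongly stationary.

2. Let $t_\xi=\operatorname{tr}a_\xi$, and suppose that $\xi\mapsto a_\xi/t_\xi$ is not injective on any set of probability one. Then this map does not generate the Borel $\sigma$-algebra modulo null sets. So there is a bounded Borel function $\sigma$, not zero a.e., with $\mathbb E[\sigma_\xi\mid a_\xi/t_\xi]=0$.

Take $\bar u=0$ and $J_\xi(y)=\sigma_\xi t_\xi\int_\Omega y\,dx$. Since $t_\xi T_\xi$ depends only on $a_\xi/t_\xi$, we get $p\equiv0$. By Lemma 5.2 with $D=\emptyset$ and $D=\Omega$, the set $\partial_Cp_\xi(0)$ contains $0$ and $\sigma_\xi t_\xi L_\xi^{-1}1$. Hence $\mathbb E[\partial_Cp_\xi(0)]$ contains $\mathbb E[\sigma_\xi^+t_\xi L_\xi^{-1}1]\ne0$, while $\partial_Cp(0)=\{0\}$. □

For variable coefficients, it is not enough that the operators $L_\xi$ are pairwise non-proportional.

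**Example.** Let $L_i=-\operatorname{div}(\sigma_i\nabla\,\cdot\,)$, $i=1,2,3$, with positive scalar functions $\sigma_i\in C^\infty(\mathbb R^d)$ and equal probabilities. Assume that $\sigma_3^{-1/2}=\sigma_1^{-1/2}+\sigma_2^{-1/2}$ and that $\sigma_1/\sigma_2$ is not constant on any open set. Take zero obstacles and loads, and put $y_i=S_i(u)$ and $\rho_i=(\sigma_i/\sigma_3)^{1/2}$. Then
$$L_3(\rho_iy_i)=\rho_i^{-1}L_iy_i+y_iL_3\rho_i,\qquad\rho_1^{-1}+\rho_2^{-1}=1 .$$
For a large constant $c$, the function $s=\rho_1y_1+\rho_2y_2+cL_3^{-1}(y_1+y_2)$ thus satisfies $s\ge0$ and $L_3s\ge u$. Hence $y_3\le s$, and there is $c'$ with $\int_\Omega y_3\,dx\le c'\int_\Omega(y_1+y_2)\,dx$ for every $u$. So $\bar u=0$ is the global minimizer of (P) for
$$\mathcal J(\mathbf y)=\int_\Omega(c'y_1+c'y_2-y_3)\,dx .$$
It violates Theorem 4.2(ii) with $h=0$ and $\boldsymbol\eta=(0,0,L_3^{-1}1)$, so it is not strongly stationary.
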